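\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{informal}{Theorem 3.1 (Informal)}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Risk}{\mathrm{R}_{\cU}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\MAJ}{\mathrm{MAJ}}

\title{Reducing Robust Learning to Non-Robust Learning\\ by Splitting the Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
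\maketitle

\begin{abstract}
Montasser, Hanneke and Srebro showed that a black-box non-robust PAC learner
suffices for adversarially robust learning, with a sample size independent of
the number of perturbations and polylogarithmically many calls. We give a short
proof of their theorem through a simpler reduction: split the sample into
disjoint blocks, boost on each block, and take one majority vote. The analysis
needs only VC uniform convergence and the Chernoff bound, and it sharpens both
the sample bound and the oracle bound.
\end{abstract}

\section{Introduction}

A test-time adversary is a map $\cU:\cX\to2^{\cX}$ that may replace an input
$x$ by any point of $\cU(x)$. Against such an adversary, a predictor $f$ is
judged by its \emph{robust risk}
\[
  \Risk(f;\cD)=\Pr_{(x,y)\sim\cD}\bigl[\exists z\in\cU(x):\ f(z)\neq y\bigr].
\]
\citet[Theorem 3.1]{MHS20} proved that if some member of a class $\cC$ has zero
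robust risk, then any ordinary PAC learner $\cA$ for $\cC$ can be used as a
black box to reach robust risk $\eps$ with probability $1-\delta$. Write
$|\cU|=\sup_x|\cU(x)|$, and let $d$ and $d^*$ be the VC dimension and dual VC
dimension of the set of possible outputs of $\cA$. Their reduction uses $m$
examples and $T$ calls to $\cA$, where
\begin{equation}\label{eq:old}
\begin{aligned}
  m&=O\left(\frac{d\,{d^*}^2\log^2d^*}{\eps}
       \log\frac{d\,{d^*}^2\log^2d^*}{\eps}+\frac{\log(1/\delta)}{\eps}\right),\\
  T&=O\left((\log m+\log|\cU|)^2+\log(1/\delta)\right).
\end{aligned}
\end{equation}

That reduction nests one boosting procedure inside another and sparsifies the
vote at both levels. Its analysis bounds the primal and dual VC dimensions of
sparse majority votes, and then applies a compression bound for the robust
loss. The inner boosting alone already fits every perturbation of the training
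data, and the rest is there to make this fit generalize. Generalization is a
real obstacle, since robust empirical risk minimization (RERM) can overfit even
in VC dimension one \citep{MHS19}. This leads to our question:
\begin{center}
\emph{How little must be added to boosting to make it generalize robustly?}
\end{center}

\paragraph{Related Work}
Reductions to ERM by multiplicative weights go back to \citet{FMS15} and
\citet{AKM19}. The closest recent works are \citet{M26} and \citet{HS26}, who
obtain the optimal sample size $O((d+\log(1/\delta))/\eps)$ by bagging a
stronger oracle, RERM over a class of VC dimension $d$. Both prove a
leave-one-out bound for a vote over all subsamples, convert it to high
probability by the martingale argument of \citet{ACSZ23}, and then sparsify.
\citet{M26} notes that the oracle can be supplied by earlier reductions such as
that of \citet{MHS20}. The combined proof needs these three steps in addition
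to the inner boosting, its sparsification, and the dimension bounds for
majority votes. It also boosts $\Omega(\log(1/\delta))$ times, so its call
count contains the product $\log(1/\delta)\log(m|\cU|)$ and does not recover
\eqref{eq:old}.

Several of our ingredients are borrowed. Boosting on the set of all
perturbations is the inner step of \citet{MHS20}. Fixing one perturbation per
example, so that ordinary VC theory applies, is central to \citet{M26} and
\citet{HS26}. Analyzing a vote through a random sub-vote is due to
\citet{SFBL98}, and controlling the sub-vote by the dual VC dimension is due to
\citet{MY16}. In non-robust learning, \citet{HLM24} boost on a constant number
of disjoint blocks and vote, while \citet{S15} and \citet{H16} analyze one
voter conditionally on the error region of others. What we add is the way the
perturbations are fixed: we choose them against a random sub-vote, which is
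independent of almost all of the data.

\paragraph{Main Results}
We show that it is enough to boost separately on disjoint parts of the sample.

\begin{informal}
For every adversary $\cU$ and every PAC learner $\cA$ for $\cC$, a majority
vote of boosting runs on $O(\min\{d^*,\log(|\cU|/\eps)\})$ disjoint blocks
robustly learns $\cC$. It uses $O((dd^*+\log(1/\delta))/\eps)$ examples and
stays within the oracle bound in \eqref{eq:old}.
\end{informal}

The algorithm differs from that of \citet{MHS20}, but it works under the same
assumptions and meets both of their bounds for all values of the parameters.
The proof uses no second level of boosting, no sample compression, no dimension
bound for majority votes, and no leave-one-out argument. It gives confidence
$1-\delta$ directly.

\section{Preliminaries}

Let $\cY=\{\pm1\}$ and $\err_P(h)=\Pr_{(x,y)\sim P}[h(x)\ne y]$. We assume
$|\cU|<\infty$, as the oracle bound requires, and that the sets $\cU(x)$ are
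nonempty.\footnote{Empty sets only need two conventions: a maximum over an
empty set is $0$, and \texttt{Boost} returns $\tau$ copies of $\cA(\emptyset)$
when its set $W$ is empty.} We make the usual measurability assumptions. Inside
$O(\cdot)$, dimensions and logarithms are read as at least $1$, and all hidden
constants are universal.

\begin{definition}[PAC Learner]
An algorithm $\cA:(\cX\times\cY)^*\to\cY^{\cX}$ is a PAC learner for
$\cC\subseteq\cY^{\cX}$ if for all $\eps,\delta\in(0,1)$ there is a size
$m_{\cA}(\eps,\delta)$ with the following property. Whenever $\err_P(c)=0$ for
some $c\in\cC$, an i.i.d.\ sample $S$ of that size from $P$ gives
$\err_P(\cA(S))\le\eps$ with probability at least $1-\delta$.
\end{definition}

We only use $m_0=m_{\cA}(1/3,1/3)$. If $\cA$ is randomized, each call uses
fresh randomness.

\begin{definition}[Robust PAC Learning]
A distribution $\cD$ is robustly realizable if $\Risk(c;\cD)=0$ for some
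$c\in\cC$. An algorithm robustly PAC learns $\cC$ with sample complexity
$m=m(\eps,\delta)$ if, given $m$ i.i.d.\ examples from any such $\cD$, its
output has robust risk at most $\eps$ with probability at least $1-\delta$.
\end{definition}

As in \citet{MHS20}, a reduction knows $\cU$, $d$ and $d^*$, and may call $\cA$
adaptively on samples of its choice. Its \emph{oracle complexity} is the number
of these calls.

\begin{definition}[Primal and Dual VC Dimension]
The VC dimension of a class of two-valued functions is the largest size of a
set on which the class realizes every labeling. Let $\cH$ be the set of
possible outputs of $\cA$. We write $d$ for the VC dimension of $\cH$, and
$d^*$ for that of the class $\{h\mapsto h(z):z\in\cX\}$ of functions on $\cH$.
Both are assumed finite.
\end{definition}

The error indicators $(z,y)\mapsto\mathbf 1[h(z)\ne y]$, for $h\in\cH$, also
form a class of VC dimension $d$. We quote two classical results. The first is
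the Chernoff bound: a binomial variable with mean $\mu$ is below $\mu/2$ with
probability at most $e^{-\mu/8}$. The second is uniform convergence at constant
accuracy (\citealp{VC71}; see \citealp[Theorem 6.8]{SB14}).

\begin{fact}[Uniform Convergence]\label{fact:uc}
There is a universal constant $K\ge4$ with the following property. Take a class
of $\{0,1\}$-valued functions of VC dimension $v\ge0$, a number $\xi\ge1$, and
an i.i.d.\ sample of size at least $K(v+\xi)$ from any distribution. With
probability at least $1-e^{-\xi}$, every function in the class has sample mean
within $0.01$ of its expectation.
\end{fact}

A \emph{committee} $F$ is a finite list of members of $\cH$, with repetitions
allowed. Let $\ell_F(z,y)$ be the fraction of its members $h$ with $h(z)\ne y$,
and let $\ell_F(Q)=\mathbb E_{(z,y)\sim Q}\,\ell_F(z,y)$. Thus $\ell_F(Q)$ is
the average of $\err_Q(h)$ over the members of $F$. If the majority vote
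$\MAJ(F)$ misclassifies $(z,y)$, then $\ell_F(z,y)\ge1/2$, however ties are
broken.

\section{Learning with Disjoint Blocks}

The reduction is Algorithm~\ref{alg:main}. It uses $N$ blocks of $n$ examples
and $\tau$ rounds of boosting per block, where
\begin{gather*}
  k=\Bigl\lceil K\min\bigl\{d^*+1,\ \ln(200|\cU|/\eps)\bigr\}\Bigr\rceil,
  \qquad N=100k,\\
  \lambda=7+\frac{\ln(4/\delta)}{k},\qquad
  n=\Bigl\lceil\frac{4K(d+\lambda)}{\eps}\Bigr\rceil,\qquad
  \tau=\bigl\lceil120\ln(n|\cU|)\bigr\rceil .
\end{gather*}

\begin{algorithm}[H]
\caption{Split, Boost, Vote}\label{alg:main}
\DontPrintSemicolon
\SetKwFunction{Boost}{Boost}
\SetKwProg{Fn}{}{:}{}
\KwIn{A sample of $m=Nn$ examples, and a black-box PAC learner $\cA$.}
Split the sample into consecutive blocks $S_1,\dots,S_N$ of size $n$.\;
Compute $F_j=$ \Boost{$S_j$} for each $j$, with independent randomness.\;
\KwOut{$\MAJ(F)$, where $F$ is the concatenation of $F_1,\dots,F_N$.}
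\BlankLine
\Fn{\Boost{$L$}}{
  Give weight $1$ to each point of $W=\{(z,y):(x,y)\in L,\ z\in\cU(x)\}$.\;
  \For{$t=1,\dots,\tau$}{
    Let $P_t$ be the distribution on $W$ proportional to the weights.\;
    Call $\cA$ on $m_0$ fresh draws from $P_t$, repeating until its output has
    error at most $1/3$ under $P_t$. Accept this output as $h_t$.\;
    Multiply by $4/3$ the weight of each point that $h_t$ misclassifies.\;
  }
  \KwRet the committee $(h_1,\dots,h_\tau)$.\;
}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\cU$ be any adversary, $\cC$ any class, and $\cA$ any PAC learner for
$\cC$. For all $\eps,\delta\in(0,1)$ and every robustly realizable $\cD$, with
probability at least $1-\delta$, Algorithm~\ref{alg:main} returns a predictor
of robust risk at most $\eps$ using
\begin{enumerate}
\item $m=O\bigl((dk+\log(1/\delta))/\eps\bigr)$ examples, and
\item $T=O\bigl(k(\log m+\log|\cU|)+\log(1/\delta)\bigr)$ calls to $\cA$,
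\end{enumerate}
where $k=O(\min\{d^*,\log(|\cU|/\eps)\})$.
\end{theorem}

This implies \eqref{eq:old}. Since $k=O(d^*)$, the sample size is
$O((dd^*+\log(1/\delta))/\eps)$ for every $\cU$. Since $m\ge1/\eps$, we also
have $k=O(\log m+\log|\cU|)$, which gives the oracle bound.

Here is the idea of the proof. Against an attack fixed in advance, robust
learning is ordinary learning, so each $F_j$ withstands such an attack. The
difficulty is that the best attack on $F$ depends on every block. We therefore
attack a \emph{surrogate} $G$ made of $k$ random members of $F$, in the spirit
of transfer attacks \citep{PMG16}. The surrogate approximates $F$, so if
$\MAJ(F)$ is not robust, the attack on $G$ also works on $F$. But $G$ depends
on at most one percent of the blocks, and for all other blocks this attack is
fixed in advance. The surrogate appears only in the analysis.

We use two standard lemmas. Each is proved in a few lines in
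Appendix~\ref{sec:appendix}.

\begin{lemma}[Boosting]\label{lem:boost}
Run \texttt{Boost} on a block of size $n$, and suppose that some $c\in\cC$ is
correct on all of $W$. Then each call to $\cA$ is accepted with probability at
least $2/3$ given the past, and the returned committee $F'$ has
$\ell_{F'}(z,y)\le0.4$ for every $(z,y)\in W$.
\end{lemma}

\begin{lemma}[Random Sub-Vote]\label{lem:subvote}
Fix a committee $F$ and a distribution $\cD$. Let $G$ consist of $k$
independent uniform draws from $F$, and let
\[
  \Delta=\bigl\{(x,y):\ |\ell_G(z,y)-\ell_F(z,y)|>0.01
  \text{ for some }z\in\cU(x)\bigr\}.
\]
Then $\cD(\Delta)\le\eps/100$ with probability at least $1/2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\cD$ is robustly realizable, Lemma~\ref{lem:boost} almost surely applies
to every block. In particular the algorithm halts almost surely. The committees
$F_1,\dots,F_N$ are independent.

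\medskip\noindent\textbf{One Block Against a Fixed Attack.}
An \emph{attack} consists of a set $B\subseteq\cX\times\cY$ with
$\cD(B)\ge\eps/2$ and a perturbation $a(x,y)\in\cU(x)$ for each $(x,y)\in B$.
Let $Q$ be the law of $(a(x,y),y)$ when $(x,y)\sim\cD(\cdot\mid B)$. We claim
that for every fixed attack and every $j$,
\begin{equation}\label{eq:block}
  \Pr\bigl[\ell_{F_j}(Q)>0.41\bigr]\le2e^{-\lambda}.
\end{equation}
The number of examples of $S_j$ in $B$ is binomial with mean at least
$\eps n/2\ge2K(d+\lambda)$. By the Chernoff bound and $K\ge4$, it is at least
$K(d+\lambda)$ except with probability $e^{-\lambda}$. Condition on which
positions of $S_j$ fall in $B$, and suppose there are at least that many. The
corresponding points $(a(x,y),y)$ are then i.i.d.\ from $Q$. By
Fact~\ref{fact:uc}, except with probability $e^{-\lambda}$, every $h\in\cH$ has
$\err_Q(h)$ within $0.01$ of its error rate on these points. The points lie in
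the set $W$ of block $j$, so by Lemma~\ref{lem:boost} the members of $F_j$ have
average error rate at most $0.4$ on them. This proves \eqref{eq:block}.

\medskip\noindent\textbf{Robust Generalization through a Surrogate.}
Draw $k$ independent uniform positions from $\{1,\dots,N\tau\}$, independently
of the sample and the algorithm. Let $G$ list the members of $F$ at these
positions. Breaking ties by a fixed rule, define
\[
  a(x,y)\in\operatorname*{arg\,max}_{z\in\cU(x)}\ell_G(z,y),
  \qquad
  B=\bigl\{(x,y):\ \max_{z\in\cU(x)}\ell_G(z,y)\ge0.49\bigr\}.
\]
If $\cD(B)\ge\eps/2$, this is an attack, and its law $Q$ is determined by $G$.
Let $\mathsf{Win}$ be the event that $\cD(B)\ge\eps/2$ and $\ell_F(Q)>0.43$. We
show that
\begin{equation}\label{eq:sandwich}
  \tfrac12\Pr\bigl[\Risk(\MAJ(F);\cD)>\eps\bigr]
  \ \le\ \Pr[\mathsf{Win}]\ \le\ \delta/4 .
\end{equation}

For the left inequality, condition on any $F$ with $\Risk(\MAJ(F);\cD)>\eps$.
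By Lemma~\ref{lem:subvote}, it suffices to show that $\cD(\Delta)\le\eps/100$
implies $\mathsf{Win}$. An example on which $\MAJ(F)$ makes a robust error has
a perturbation with $\ell_F\ge1/2$, so it lies in $B\cup\Delta$. Hence
$\cD(B)\ge\eps/2$, and therefore $\cD(\Delta\mid B)\le0.02$. On
$B\setminus\Delta$ we have $\ell_F(a(x,y),y)\ge0.48$. Thus
$\ell_F(Q)\ge0.98\cdot0.48>0.43$.

For the right inequality, condition instead on the $k$ positions and on the
committees $F_j$ that contain them. Call these committees \emph{exposed}; there
are at most $k$ of them. The conditioning fixes $G$, and we may assume
$\cD(B)\ge\eps/2$, so it fixes an attack. The unexposed committees are still
independent and have their original distributions. By \eqref{eq:block}, the
probability that at least $k$ of them have $\ell_{F_j}(Q)>0.41$ is at most
\[
  \binom{100k}{k}\bigl(2e^{-\lambda}\bigr)^k
  \le\bigl(200e\cdot e^{-\lambda}\bigr)^k
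  \le e^{(7-\lambda)k}=\delta/4 .
\]
Otherwise, all but at most $2k$ of the $N$ committees have
$\ell_{F_j}(Q)\le0.41$. In that case
\[
  \ell_F(Q)=\frac1N\sum_{j=1}^N\ell_{F_j}(Q)\le0.41+\frac{2k}{N}=0.43,
\]
and $\mathsf{Win}$ does not occur. This proves \eqref{eq:sandwich}, so the
robust risk exceeds $\eps$ with probability at most $\delta/2$.

\medskip\noindent\textbf{Counting Examples and Calls.}
Since $k\lambda=7k+\ln(4/\delta)$, we have
$m=Nn=O((dk+\log(1/\delta))/\eps)$. The algorithm stops after $N\tau$ accepted
calls, and each call is accepted with conditional probability at least $2/3$.
Put $T=\lceil3N\tau+12\ln(2/\delta)\rceil$. The probability of making more than
$T$ calls is at most
\[
  \Pr\bigl[\mathrm{Bin}(T,2/3)<N\tau\bigr]
  \le\Pr\bigl[\mathrm{Bin}(T,2/3)<T/3\bigr]\le e^{-T/12}\le\delta/2 .
\]
Finally, $T=O(k\log(m|\cU|)+\log(1/\delta))$, and a union bound over the two
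failure events completes the proof.
\end{proof}

Stopping with an arbitrary output when a $(T+1)$st call would be needed makes
the oracle bound hold on every run, with the same success probability.

\section{Discussion}

Independence between blocks does the work that outer boosting and compression
did in the original proof. We close with one further consequence and two
questions.

\paragraph{Other Block Learners}
The generalization argument uses only that the $F_j$ are computed
independently, have equal length, and satisfy $\ell_{F_j}\le0.4$ on all
perturbations of their own blocks. A single robustly consistent hypothesis from
$\cH$ qualifies. So the majority of $O(k)$ RERMs on disjoint blocks also meets
the sample bound of Theorem~\ref{thm:main}, with a number of RERM calls that
does not depend on $\delta$.

\paragraph{Oracle Complexity}
For fixed $d$, $d^*$, $\eps$ and $\delta$, Algorithm~\ref{alg:main} makes
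$O(\log|\cU|)$ calls. This is the order of the lower bound of \citet{MHS20},
which uses a learner with $d=1$. Can the factor $k$ be removed from the oracle
bound while the sample size stays independent of $|\cU|$?

\paragraph{Sample Complexity}
Disjoint blocks cost a factor $k$ compared with the optimal rate that
\citet{M26} and \citet{HS26} achieve with an RERM oracle. We do not know
whether a non-robust learner can reach that rate within the oracle bound in
\eqref{eq:old} for all $\delta$.

\appendix
\section{Appendix}\label{sec:appendix}

The first proof is the usual multiplicative weights calculation
\citep[Chapter 6]{SF12}. The two cases of the second follow \citet{MY16} and
\citet{SFBL98}, respectively.

\begin{proof}[Proof of Lemma~\ref{lem:boost}]
Since $\err_{P_t}(c)=0$, the choice of $m_0$ gives the acceptance probability.
The total weight starts at $|W|\le n|\cU|$, and each round multiplies it by at
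most $1+\frac13\cdot\frac13=\frac{10}{9}$. A point misclassified in $r$ rounds
ends with weight $(4/3)^r$, so $(4/3)^r\le n|\cU|\,(10/9)^\tau$. Taking
logarithms and using $\tau\ge120\ln(n|\cU|)$ gives
\[
  \frac r\tau\le\frac{1/120+\ln(10/9)}{\ln(4/3)}<\frac{0.114}{0.287}<0.4 .
  \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:subvote}]
Under a uniform draw from $F$, the function $h\mapsto\mathbf 1[h(z)=+1]$ has
expectation $\ell_F(z,-1)$, and its sample mean over $G$ is $\ell_G(z,-1)$.
Changing the label replaces both numbers by their complements, so the deviation
$|\ell_G(z,y)-\ell_F(z,y)|$ is the same for both labels.

If $k\ge K(d^*+1)$, apply Fact~\ref{fact:uc} with $\xi=1$ to the class of all
these functions, which has VC dimension $d^*$. Then $\Delta$ is empty with
probability at least $1-1/e>1/2$.

Otherwise $k\ge K\ln(200|\cU|/\eps)$. Apply Fact~\ref{fact:uc} to one function
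at a time, with $v=0$. For each $z$, the deviation exceeds $0.01$ with
probability at most $\eps/(200|\cU|)$. A union bound over $\cU(x)$, followed by
averaging over $(x,y)\sim\cD$, gives $\mathbb E\,\cD(\Delta)\le\eps/200$. By
Markov's inequality, $\cD(\Delta)\le\eps/100$ with probability at least $1/2$.
\end{proof}

\end{document}
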